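\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb,bbm}
\newcommand{\cn}{\mathcal N}
\newcommand{\cq}{\mathcal Q}
\newcommand{\fri}{\mathfrak I}
\newcommand{\cc}{\mathbb C}
\newcommand{\eps}{\varepsilon}
\newcommand{\eins}{\mathbbm 1}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}

\begin{document}
\title{A triply exponential zero-error threshold for rational quantum channels and a quantum form of Ahlswede's zero-error theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A triply exponential zero-error threshold}
\institute{}
\maketitle

\begin{abstract}
We ask how small the decoding error of a quantum channel with rational Kraus operators can be when no zero-error code exists. If the input dimension is $d$ and the block length $l$ is large, a code for one bit or one qubit with error at most $2^{-2^{14d^l}}$ forces the existence of a zero-error code. Our main result is that this triply exponential threshold is essentially attained. For all $\rho,\gamma>0$ with $\rho+\gamma<1$ we construct a rational channel, of some large input dimension $d$, which cannot send a single bit without error at any block length, and yet sends $\rho\log d$ qubits per use with error at most $2^{-2^{d^{\gamma l}}}$.

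It follows that Ahlswede's identity between zero-error capacities and capacities of arbitrarily varying channels holds for rational quantum channels under a suitable triply exponential error requirement, and fails in general under every doubly exponential one.
\end{abstract}

\section{Introduction}

Shannon's zero-error capacity \cite{shannon} is defined by an exact condition, but for classical channels it can also be reached through small errors. Ahlswede \cite{ahlswede} proved that it equals the maximal error capacity of the arbitrarily varying channel formed by the extremal components of the given channel. The reason is a gap: on these components a decoding error is either zero or one.

The search for a quantum version began in \cite{abbn}. Bjelakovi\'c, Boche, Jan\ss en and N\"otzel \cite{bbjn} showed that the literal analogue is false for classical-quantum and for quantum channels, and left open whether some other connection holds. In their examples the error tends to zero without ever being zero. The natural repair is to prescribe how fast it must tend to zero. For classical-quantum channels a sufficiently fast exponential decay is enough (Remark~\ref{rem:cq}). We determine the speed that is needed for quantum channels with rational Kraus operators.

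First, we show that there is still a gap: an optimal error is either zero or at least triply exponentially small in the block length. This is a direct application of a general bound from real algebraic geometry \cite{jpt}. The argument treats the $l$-fold tensor power as an arbitrary channel of dimension $d^l$, so one might expect it to be very wasteful.

Second, and this is the main result, we show that it is not. The height of the tower cannot be reduced, and the term $d^l$ at its top cannot be replaced by $d^{\gamma l}$ for any constant $\gamma<1$. The codes that prove this carry quantum information at a positive rate. They are built so that the error correction conditions for $l$ uses of one fixed channel reduce to a chain of exponentially many equations, each of which squares an amplitude. Only the last equation is violated. A 2-adic argument excludes zero-error codes at all block lengths, and it is insensitive to how small that violation is in the ordinary absolute value.

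Finally, we translate both results into a quantum form of Ahlswede's theorem.

The closest earlier work concerns exact codes. Duan \cite{duan} found channels without zero-error capacity which become almost noiseless when one noiseless qubit is added. We use a variant of his construction to pass from one qubit to a positive rate. Cubitt, Chen and Harrow \cite{cch} excluded zero-error codes at all block lengths by a genericity argument. Shirokov \cite{shirokov} showed that the first exact quantum code can appear at an arbitrarily large block length. His code vectors are superpositions of constant words whose contributions cancel in pairs, and the cancellations below extend this idea. For classical-quantum channels, Dalai, Girardi and Lami \cite{dgl} separated zero-error list capacities from the rate at which the sphere-packing bound diverges. These works do not determine how small the error can be when no exact code exists.

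\section{Notation and Conventions}

Hilbert spaces are complex and finite-dimensional. Both $\log$ and $\exp$ are taken to base two, and $[m]:=\{1,\dots,m\}$. The standard basis of $\cc^X$ is written $\{\ket x\}_{x\in X}$, and $M_D$ is the space of complex $D\times D$ matrices. We write $E^*$, $E^T$ and $\|E\|$ for the adjoint, the transpose and the operator norm. The distance of two words is their Hamming distance.

A channel $\cn(\cdot)=\sum_jK_j(\cdot)K_j^*$ is called \emph{rational} if its Kraus operators $K_j$ can be chosen with entries in $\mathbb Q+i\mathbb Q$. Its input dimension is denoted by $d$ and is at least two. Its noncommutative graph \cite{dsw} is $S(\cn):=\mathrm{span}\{K_i^*K_j\}$. We have $S(\cn\otimes\cn')=S(\cn)\otimes S(\cn')$ and
\begin{equation}\label{eq:overlap}
\tr\big(\cn(\kb\psi\psi)\,\cn(\kb\phi\phi)\big)=\sum_{i,j}|\langle\psi,K_i^*K_j\phi\rangle|^2 .
\end{equation}
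By the Knill--Laflamme theorem \cite{kl}, an isometric encoding $U$ admits a perfect decoder if and only if $U^*S(\cn)U\subset\cc\eins$.

\section{Definitions}

\subsection{Codes and errors}

A finite set $\fri=\{\cn_s\}_{s\in\mathbf S}$ of channels with common input and output spaces defines an arbitrarily varying quantum channel (AVQC). We put $\cn_{s^l}:=\cn_{s_1}\otimes\dots\otimes\cn_{s_l}$, and identify a single channel $\cn$ with $\{\cn\}$.

\begin{definition}
An \emph{$(l,k)$ message code} consists of input states $\sigma_1,\dots,\sigma_k$ for $l$ channel uses and a measurement $(D_1,\dots,D_k)$. Its error on $\fri$ is
\[
\max_{s^l}\max_{a\in[k]}\big(1-\tr(\cn_{s^l}(\sigma_a)D_a)\big).
\]
An \emph{$(l,k)$ subspace code} consists of an encoding channel $\mathcal P$ with input space $\cc^k$ and a decoding channel $\mathcal R$ with output space $\cc^k$. Its error on $\fri$ is
\[
\max_{s^l}\max_{\|x\|=1}\big(1-\langle x,\mathcal R\circ\cn_{s^l}\circ\mathcal P(\kb xx)\,x\rangle\big).
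\]
\end{definition}

A subspace code yields a message code of the same size and no larger error. Either kind of code can be restricted to any smaller size without increasing its error.

\subsection{Capacities}

\begin{definition}
Let $\eps=(\eps_l)$ be a sequence of nonnegative numbers. The capacity $Q_\eps(\fri)$ is the supremum of $\liminf_l\frac1l\log k_l$ over sequences of $(l,k_l)$ subspace codes whose error on $\fri$ is at most $\eps_l$ for all large $l$. The capacity $C_\eps(\fri)$ is defined in the same way with message codes. The zero sequence gives the zero-error capacities $Q_0$ and $C_0$.
\end{definition}

\begin{definition}
A \emph{decomposition} of $\cn$ is a finite AVQC $\{\cn_s\}_{s\in\mathbf S}$ such that $\cn=\sum_s\lambda(s)\cn_s$ for a strictly positive probability distribution $\lambda$.
\end{definition}

This includes the decompositions into extremal channels considered in \cite{bbjn}. The components need not be rational.

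\section{Main Results}

We begin with the gap.

\begin{theorem}[Gap theorem]\label{thm:gap}
For every rational channel $\cn$ there is an $l_0$ such that the following holds for all $l\ge l_0$ and $k\ge2$. If $\cn$ has an $(l,k)$ subspace code with error at most
\[
\exp(-\exp(7kd^l)),
\]
then it has an $(l,k)$ subspace code with error zero. The same is true for message codes.
\end{theorem}

Our main theorem shows that one fixed channel can come close to this bound at all large block lengths.

\begin{theorem}[Triply exponential decay]\label{thm:main}
Let $\rho,\gamma>0$ and $\rho+\gamma<1$. There are a number $d$ and a rational channel $\cn$ of input dimension $d$ with the following properties.
\begin{enumerate}
\item For no $l$ does $\cn^{\otimes l}$ have two orthogonal output states. In particular, $C_0(\cn)=Q_0(\cn)=0$.
\item For all large $l$, it has an $(l,k_l)$ subspace code with $k_l\ge d^{\rho l}$ and error at most $\exp(-\exp(d^{\gamma l}))$.
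\end{enumerate}
\end{theorem}

For these channels and large $l$, the least error $e_l$ for sending one bit, or one qubit, therefore satisfies
\[
d^{\gamma l}\le\log\log(1/e_l)\le14d^l ,
\]
where $\gamma$ may be chosen arbitrarily close to one. Alternatively, $\rho$ may be chosen close to one, so that triply exponential decay occurs at almost the rate of a noiseless channel.

\begin{theorem}[Quantum form of Ahlswede's theorem]\label{thm:avqc}
\begin{enumerate}
\item Let $\fri$ be a decomposition of a rational channel $\cn$. If $\eps_l\le\exp(-\exp(8d^{2l}))$ for all large $l$, then
\[
Q_\eps(\fri)=Q_0(\cn)\qquad\text{and}\qquad C_\eps(\fri)=C_0(\cn).
\]
\item In the same situation, if $\eps_l\le\exp(-\exp(14d^l))$ for all large $l$, then $Q_\eps(\fri)>0$ if and only if $Q_0(\cn)>0$. The same holds for $C_\eps$ and $C_0$.
\item For every $\gamma\in(0,1)$ there is a rational channel $\cn$ with $C_0(\cn)=Q_0(\cn)=0$ such that, for $\eps_l=\exp(-\exp(d^{\gamma l}))$, every decomposition $\fri$ of $\cn$ has $C_\eps(\fri)\ge Q_\eps(\fri)>0$.
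\end{enumerate}
\end{theorem}

\begin{remark}
The constant in the top exponent is shown to be optimal for positivity of the capacities, and in the limit of large $d$. We do not know whether $d^{2l}$ can be lowered in the first statement. The dimensions in our construction exceed $10^{38}$, and we have not tried to reduce them.
\end{remark}

\section{The Gap Theorem}

In this section we prove Theorem~\ref{thm:gap}. We express the existence of a zero-error code as the vanishing of a quartic polynomial in $2kd^l$ real variables, and apply the following special case of \cite[Theorem 1]{jpt}.

\begin{lemma}[Jeronimo, Perrucci and Tsigaridas]\label{lem:jpt}
Let $\nu\ge2$, and let $g,f_1,\dots,f_m$ be integer polynomials in $\nu$ variables, of degree at most four and with coefficients bounded in modulus by $H$. Suppose that the common real zero set of the $f_i$ is nonempty, compact and connected. If the minimum of $g$ on this set is not zero, its modulus is at least
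\[
\big(2^{4-\nu/2}\,4^\nu\max\{H,2\nu+2m\}\big)^{-\nu8^\nu}.
\]
\end{lemma}

\begin{proof}[of Theorem~\ref{thm:gap}]
Let $K_j$ run through the $l$-fold tensor products of rational Kraus operators of $\cn$, and put $\nu:=2kd^l$.

Consider first a subspace code with error $\eps$. The average fidelity and the entanglement fidelity of a channel on $\cc^k$ are related by $F_{\rm av}=(kF_e+1)/(k+1)$ \cite{hhh}, so the code has $F_e\ge1-2\eps$. Let $\Omega\in\cc^k\otimes\cc^k$ be maximally entangled. Decomposing $(\id\otimes\mathcal P)(\kb\Omega\Omega)$ into pure states, we find a unit vector $\phi=\sum_a\ket a\otimes\phi_a$ whose image under $\id\otimes(\mathcal R\circ\cn^{\otimes l})$ has fidelity at least $1-2\eps$ with $\Omega$.

Dilate $\cn^{\otimes l}$ and $\mathcal R$ to isometries. The final pure state is within $2\sqrt{2\eps}$ in trace norm of a pure state of the form $\Omega\otimes\chi$. Hence the joint state $\phi_{RE}$ of the reference and the channel environment is within $2\sqrt{2\eps}$ of $\frac1k\eins\otimes\chi_E$, and so within $4\sqrt{2\eps}$ of $\frac1k\eins\otimes\phi_E$. Passing to the Hilbert--Schmidt norm gives
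\[
g(\phi):=\sum_{i,j,a,b}\Big|\langle\phi_b,K_i^*K_j\phi_a\rangle-\frac{\delta_{ab}}k\sum_c\langle\phi_c,K_i^*K_j\phi_c\rangle\Big|^2\le32\eps .
\]
If $g$ vanishes at some unit vector $\phi$, then $\ket a\mapsto\sqrt k\phi_a$ is an isometry satisfying the Knill--Laflamme condition.

Now consider a message code with error $\eps$. We may take its input states to be pure, with state vectors $\psi_a$ and outputs $\tau_a$. For $a\ne b$, monotonicity of the fidelity under the measurement $(D_a,\eins-D_a)$ gives
\begin{equation}\label{eq:pair}
\tr(\tau_a\tau_b)\le\|\sqrt{\tau_a}\sqrt{\tau_b}\|_1^2\le4\eps .
\end{equation}
In this case we put $g(\psi_1,\dots,\psi_k):=\sum_{a\ne b}\tr(\tau_a\tau_b)\le4k^2\eps$. A zero of $g$ on the product of $k$ unit spheres gives orthogonal outputs, and hence a zero-error code.

In both cases $g$ is a nonnegative quartic in $\nu$ real variables, on a compact connected set defined by at most $k$ quadrics, and its minimum is at most $8k^2\eps$. Let $h$ be a common denominator of the entries of the Kraus operators of $\cn$. Then $k^2h^{4l}g$ has integer coefficients, bounded by $k^4c^l$ for a constant $c$ depending only on $\cn$. For large $l$, uniformly in $k$, Lemma~\ref{lem:jpt} shows that the minimum of $g$ is either zero or at least
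\[
\exp(-3\nu^28^\nu)=\exp\big(-\exp(6kd^l+\log(3\nu^2))\big)>8k^2\exp(-\exp(7kd^l)).
\]
Under the hypothesis of the theorem, it must be zero.\qed
\end{proof}

\begin{remark}\label{rem:cq}
For a classical-quantum channel $W$, let $c$ be the least nonzero value of $\tr(W(x)W(x'))$. The outputs of two codewords have overlap zero or at least $c^l$. By (\ref{eq:pair}), an error below $c^l/4$ already makes the codewords perfectly distinguishable.
\end{remark}

\section{Quadratic Equations in Tensor Powers}

A space $T\subset M_D$ is called \emph{transitive} if for all nonzero $f,g\in\cc^D$ there is an $E\in T$ with $f^TEg\ne0$; see \cite{dmr}. By (\ref{eq:overlap}), a channel has no orthogonal outputs exactly when its noncommutative graph is transitive. In this section we construct a space whose tensor powers are all transitive, but only barely.

Lemma~\ref{lem:cert} gives a certificate of transitivity that survives tensor products. Lemma~\ref{lem:base} realizes a small system of quadratic forms in a certified space. The central step is Lemma~\ref{lem:step}, which uses such a system to realize a much larger one. We iterate it in Lemma~\ref{lem:iterate}, and apply it once more in Proposition~\ref{prop:space} to obtain the chain of squarings.

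\subsection{A 2-adic certificate}

Fix an extension $\val:\cc\to\mathbb R\cup\{\infty\}$ of the 2-adic valuation of $\mathbb Q$. Thus $\val(2)=1$, $\val(xy)=\val(x)+\val(y)$, and a finite sum with a unique term of least valuation is nonzero. Such extensions exist by standard valuation theory. Their use in a problem over the real numbers is familiar from Monsky \cite{monsky}.

\begin{definition}
A \emph{certificate} is a finite set of rational $D\times D$ matrices with two properties.
\begin{enumerate}
\item At each position $(a,b)$, exactly one member has a nonzero entry. The valuation of this entry is called the weight $\wt(a,b)$.
\item If one member is nonzero at two distinct positions $(a,b)$ and $(a',b')$, then
\begin{equation}\label{eq:cross}
\wt(a,b)+\wt(a',b')>\wt(a,b')+\wt(a',b).
\end{equation}
\end{enumerate}
We call $(a,b')$ and $(a',b)$ the \emph{crossing positions}. A matrix space is \emph{certified} if it contains a certificate.
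\end{definition}

\begin{lemma}\label{lem:cert}
Transposes and tensor products of certified spaces are certified. Every certified space is transitive.
\end{lemma}

\begin{proof}
The claim about transposes is clear. For a tensor product, take all products of members of the two certificates. Weights add. The inequality (\ref{eq:cross}) is strict in a factor where the two positions differ, and is an equality in a factor where they coincide.

Transitivity follows as in Gauss's lemma. Given $f,g\ne0$, choose $(a,b)$ minimizing $\mu(a,b):=\val(f_a)+\wt(a,b)+\val(g_b)$, and let $E$ be the member that is nonzero there. If $(a',b')$ contributes another nonzero term to $f^TEg$, then
\[
\mu(a,b)+\mu(a',b')>\mu(a,b')+\mu(a',b)\ge2\mu(a,b).
\]
So the term at $(a,b)$ is the only one of least valuation, and $f^TEg\ne0$.\qed
\end{proof}

\subsection{Systems of quadratic forms}

Let $X$ be a finite set with a partially defined binary operation $*$, and let $t\ge0$ be an integer. We denote by $\cq(X,t)$ the linear span of the quadratic forms
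\begin{equation}\label{eq:system}
q_x(F):=F_x^2-2^t\sum_{y*z=x}F_yF_z\qquad(x\in X,\ F\in\cc^X).
\end{equation}

\begin{definition}
A linear map $\xi:\cc^X\to\cc^D$ is a \emph{copying map} if the vectors $\xi\ket x$ are the indicator vectors of nonempty, pairwise disjoint sets. A space $T\subset M_D$ \emph{realizes} $\cq(X,t)$ if there is a copying map $\xi$ such that the form $F\mapsto(\xi F)^TE(\xi F)$ belongs to $\cq(X,t)$ for every $E\in T$.
\end{definition}

If $T$ realizes a system, then so does $T\otimes T'$ for any matrix space $T'$: put a fixed basis vector in the second factor.

A partial operation on an alphabet $\Sigma$ is called \emph{thin} if, whenever $a*b=a'*b'$ with $(a,b)\ne(a',b')$, both $a*b'$ and $a'*b$ are undefined. Words are multiplied letter by letter, and their product is defined if it is defined at every site. A set $X\subset\Sigma^n$ is \emph{closed} if it contains every defined product of two of its words.

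Our basic example is $\Delta(V):=\mathbb Z_5\times V\times V$ for a finite set $V$. Its only defined products are
\begin{equation}\label{eq:triangle}
(i-1,p,r)*(i+1,r,q)=(i,p,q).
\end{equation}
This operation is thin. We call the first coordinate of an element its \emph{layer}, and $r$ the \emph{middle index} of the product. Two facts follow directly from the definition.
\begin{itemize}
\item If $T$ realizes $\cq(\Delta(V),t)$ and $1\le|V'|\le|V|$, then $T$ realizes $\cq(\Delta(V'),t)$. Indeed, embed $V'$ in $V$ and set the other variables to zero.
\item For $C\subset V^n$, the map $(i,p,q)\mapsto((i,p_j,q_j))_{j=1}^n$ identifies $\Delta(C)$, with its operation, with a closed subset of $\Delta(V)^n$. Its minimum distance is at least that of $C$.
\end{itemize}

A pair $(v,w)$ of elements of $\Delta(V)$ is \emph{attached to} $u$ if $v=w=u$, or $v*w=u$, or $w*v=u$. The layers show that these three cases exclude each other. A pair attached to no element is called \emph{free}.

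\begin{lemma}\label{lem:free}
If $(v,w)$ and $(v',w')$ are attached to the same $u$ and $\{v,w\}\ne\{v',w'\}$, then $(v,w')$ and $(v',w)$ are free.
\end{lemma}

\begin{proof}
If one of the pairs is $(u,u)$, the layers in each crossing pair differ by $\pm1$, so these pairs are free. Otherwise both pairs come from products (\ref{eq:triangle}), with different middle indices. If they have the same orientation, the middle indices in the crossing pairs do not match. If they have opposite orientations, each crossing pair consists of two different elements of one layer.\qed
\end{proof}

\begin{lemma}\label{lem:base}
There is a certified space $T_0$, spanned by integer matrices, which realizes $\cq(\Delta([6]),4)$.
\end{lemma}

\begin{proof}
Index rows and columns by $\Delta([6])$. Let $T_0$ be spanned by the matrices
\[
\kb uu-8\sum_{v*w=u}(\kb vw+\kb wv)\qquad\text{and}\qquad 2(\kb vw-\kb wv),
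\]
one of the first kind for each $u$, and one of the second kind for each free unordered pair $\{v,w\}$. Their quadratic forms are $q_u$ and zero, so the identity serves as the copying map.

Diagonal positions have weight $0$, free positions have weight $1$, and all others have weight $3$. For two mutually transposed positions, the right side of (\ref{eq:cross}) is $0$ and the left side is positive. In every other case, Lemma~\ref{lem:free} shows that the right side is $2$, while the left side is at least $3$.\qed
\end{proof}

\subsection{From a small system to a large one}

A tensor power produces a term $F_yF_z$ for every pair of words, and almost all of these terms have to be cancelled to reach (\ref{eq:system}). We do this with the sum over middle indices in a smaller system. Each middle index is read as a program which tests the pair $(y,z)$ site by site.

Let $\Sigma$ be an alphabet with a thin operation. Fix any linear order on $\Sigma$ and an integer $M\ge3$. An \emph{instruction} is a triple $(\omega,e,\sigma)$, with a sign $\sigma=\pm1$, of one of two kinds.
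\begin{itemize}
\item $\omega$ is one of the relations $=,<,>$, and $e\in\{3,\dots,M\}$. The instruction accepts $(a,b)\in\Sigma^2$ if $a\mathrel\omega b$. Its output is then the set $\{a,b\}$.
\item $\omega$ is the symbol $*$, and $e=M+1$. The instruction accepts $(a,b)$ if $a*b$ is defined. Its output is then $\{a*b\}$.
\end{itemize}
All other pairs are rejected. Let $I$ be the set of instructions. Its size depends only on $M$.

We define symmetric matrices with rows and columns indexed by $\Delta(I)\times\Sigma$. The first component of an index is called its \emph{label}. Each unordered pair of indices $\{(v,a),(w,b)\}$, including a pair of equal indices, receives a class and an entry from the following table. In the second and third rows, $(\omega,e,\sigma)$ is the middle index of $v*w$.
\[
\begin{array}{l|l|l}
\text{case}&\text{class}&\text{entry}\\\hline
v=w=u&[u,\{a,b\}]&1\text{ if }a=b,\ \ 2^M\text{ if }a\ne b\\
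v*w=u,\ (a,b)\text{ accepted with output }O\ &[u,O]&2^e\\
v*w=u,\ (a,b)\text{ rejected}&[u,\omega,e,a,b]&4\sigma\\
(v,w)\text{ free}&\text{a class of its own}\ &2
\end{array}
\]
For each class $c$, let $E_c$ be the symmetric matrix which has these entries at the positions of class $c$ and vanishes elsewhere. Let $T(\Sigma,M)$ be the span of the $E_c$.

\begin{lemma}\label{lem:stepcert}
The matrices $E_c$ form a certificate.
\end{lemma}

\begin{proof}
Diagonal positions have weight zero and all others have positive weight. Hence (\ref{eq:cross}) holds for two mutually transposed positions. This settles the classes in the last row of the table. Take any other two distinct positions of one class. Their label pairs are attached to the same $u$.

Suppose that the unordered label pairs differ. By Lemma~\ref{lem:free}, the right side of (\ref{eq:cross}) equals $2$. In a class $[u,O]$, at least one of the two positions comes from the second row and has weight at least $3$. In a class from the third row, both have weight $2$. So (\ref{eq:cross}) holds.

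Suppose that the unordered label pairs agree. The class and the label pair determine the position up to transposition in the first row, in the third row, and for the instructions $=,<,>$ in the second row. The only case left is that of two index pairs $\{(v,a),(w,b)\}$ and $\{(v,a'),(w,b')\}$ accepted by an instruction $*$, with $a*b=a'*b'$ and $(a,b)\ne(a',b')$. The left side of (\ref{eq:cross}) is then $2M+2$. If the positions have the same orientation, thinness shows that both crossing positions are rejected, and the right side is $4$. If they have opposite orientations, both crossing positions belong to the first row, and the right side is at most $2M$.\qed
\end{proof}

\begin{lemma}[Enlargement]\label{lem:step}
Let $\delta>0$, and let $X\subset\Sigma^n$ be closed with minimum distance at least $\delta n$. Suppose that $T$ realizes $\cq(\Delta(V),t)$, where
\[
|V|\ge6^n\qquad\text{and}\qquad t\le(\delta M-4)n .
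\]
Then $T\otimes T(\Sigma,M)^{\otimes n}$ realizes $\cq(X,t+(M+2)n)$.
\end{lemma}

\begin{proof}
\emph{The programs.} For a pattern $\omega\in\{=,<,>\}^n$, let $|\omega|$ be the number of its strict inequalities. Call $\omega$ \emph{far} if $|\omega|\ge\delta n$. For a far pattern we have $3n\le M|\omega|-n-t\le Mn$. We can therefore fix integers $e_j(\omega)\in\{3,\dots,M\}$ with
\begin{equation}\label{eq:exponents}
t+n+\sum_{j=1}^ne_j(\omega)=M|\omega| .
\end{equation}
For the additional pattern $(*,\dots,*)$ put $e_j:=M+1$. Let $V'\subset I^n$ consist of the words $((\omega_j,e_j(\omega),\sigma_j))_{j=1}^n$, where $\omega$ is far or equals $(*,\dots,*)$, and the signs are arbitrary. The pattern $(=,\dots,=)$ is not far, so $|V'|\le6^n$. Thus $T$ realizes $\cq(\Delta(V'),t)$ through some copying map $\xi'$.

\emph{The copying map.} Regard $\Delta(V')$ as a subset of $\Delta(I)^n$. For $F\in\cc^X$ and $u\in\Delta(V')$ define
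\[
\Phi_u:=\sum_{x\in X}F_x\bigotimes_{j=1}^n\ket{u_j,x_j},\qquad
\xi F:=\sum_{u\in\Delta(V')}\xi'\ket u\otimes\Phi_u .
\]
Then $\xi$ is a copying map. Let $E\in T$ and $E'=E_{c_1}\otimes\dots\otimes E_{c_n}$. With $B:=\xi'^TE\xi'$ we have
\[
(\xi F)^T(E\otimes E')(\xi F)=\sum_{v,w}B_{vw}\,\Phi_v^TE'\Phi_w .
\]
Since $E'$ is symmetric, only the symmetric part of $B$ contributes. By assumption, this part is a linear combination of the matrices of the forms $q_u$. The sum is therefore a linear combination, with coefficients independent of $F$, of the expressions
\begin{equation}\label{eq:residual}
\Phi_u^TE'\Phi_u-2^t\sum_{r\in V'}\Phi_{(i-1,p,r)}^TE'\,\Phi_{(i+1,r,q)},\qquad u=(i,p,q)\in\Delta(V').
\end{equation}
It suffices to show that each of them lies in $\cq(X,t+(M+2)n)$.

\emph{The sum over signs.} Expand (\ref{eq:residual}) into terms $F_yF_z$ with $y,z\in X$. Fix $y,z$ and the pattern of the program $r$, and sum over its signs. This sum factorizes over the sites. If $(y_j,z_j)$ is rejected at site $j$, the two signs give the same class and opposite entries, so the factor is zero. If it is accepted, they give the same class and the same entry, which is therefore doubled.

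Consequently (\ref{eq:residual}) vanishes unless every $c_j$ has the form $[u_j,O_j]$. Assume that this is so. Let $Y$ be the set of pairs $(y,z)\in X^2$ with $\{y_j,z_j\}=O_j$ for all $j$. Let $Y_*$ be the set of pairs $(y,z)\in X^2$ for which $y*z$ is defined and $\{y_j*z_j\}=O_j$ for all $j$. By (\ref{eq:exponents}), the expression (\ref{eq:residual}) equals
\begin{align*}
\sum_{(y,z)\in Y}2^{M\,\mathrm{dist}(y,z)}F_yF_z
&-\sum_{\omega\text{ far}}2^{M|\omega|}\sum_{\substack{(y,z)\in Y\\ y_j\mathrel{\omega_j}z_j\ \forall j}}F_yF_z\\
&-2^{t+(M+2)n}\sum_{(y,z)\in Y_*}F_yF_z .
\end{align*}

\emph{The cancellation.} Every pair $(y,z)$ satisfies exactly one pattern $\omega\in\{=,<,>\}^n$, and $|\omega|=\mathrm{dist}(y,z)$. By the distance assumption, this pattern is far exactly when $y\ne z$. So the second sum cancels precisely the terms with $y\ne z$ in the first.

If there is an $x\in X$ with $O_j=\{x_j\}$ for all $j$, what remains is
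\[
F_x^2-2^{t+(M+2)n}\sum_{y*z=x}F_yF_z .
\]
Otherwise $Y$ contains no pair $(x,x)$, and $Y_*$ is empty because $X$ is closed. In that case nothing remains.\qed
\end{proof}

The lemma needs only $6^n$ programs, however large $\Sigma$ is. This makes it possible to iterate. We use the Gilbert--Varshamov bound in the following form. For $m\ge2$, $0<\delta<1$ and every $n$, there is a set $C\subset[m]^n$ containing $(1,\dots,1)$, with minimum distance at least $\delta n$ and
\begin{equation}\label{eq:gv}
|C|\ge(m^{1-\delta}/2)^n .
\end{equation}
Indeed, words can be chosen greedily, and each one excludes at most $2^nm^{\delta n}$ words.

\begin{lemma}\label{lem:iterate}
Let $T_1:=T(\Delta([4\cdot6^8]),28)$. For every $l\ge1$, the space $T_0\otimes T_1^{\otimes2l}$ realizes a system $\cq(\Delta(V),t)$ with $|V|\ge6^l$ and $t\le40l$.
\end{lemma}

\begin{proof}
We show for $n=1,4,16,\dots$ that $T_0\otimes T_1^{\otimes(n-1)/3}$ realizes a system $\cq(\Delta(V),t)$ with $|V|\ge6^n$ and $t\le10n$. For $n=1$ this is Lemma~\ref{lem:base}.

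Assume the claim for $n$. By (\ref{eq:gv}), there is a set $C\subset[4\cdot6^8]^n$ with minimum distance at least $n/2$ and $|C|\ge6^{4n}$. Apply Lemma~\ref{lem:step} with $X=\Delta(C)$, $\delta=\frac12$ and $M=28$, so that $\delta M-4=10$. The new exponent is $t+30n\le40n$, and the number of factors $T_1$ becomes $(4n-1)/3$. This is the claim for $4n$.

Finally, choose a power of four $n$ with $l\le n<4l$. Then $(n-1)/3\le2l$, and the remaining factors are left unused.\qed
\end{proof}

\subsection{Repeated squaring}

Repeated squaring is the standard example showing that bounds such as Lemma~\ref{lem:jpt} must be doubly exponential in the number of variables; see \cite[Example 13]{jpt}. We can now carry it out inside a tensor power.

\begin{proposition}\label{prop:space}
For every $\beta\in(0,1)$ there are arbitrarily large $D$ and certified spaces $T\subset M_D$, spanned by integer matrices, with the following property. For every $l\ge1$ there is a real unit vector $f\in(\cc^D)^{\otimes l}$ such that
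\[
|f^TEf|\le D^l\exp(-\exp(D^{\beta l}))\,\|E\|\qquad\text{for all }E\in T^{\otimes l}.
\]
\end{proposition}

\begin{proof}
Choose $\delta>0$ and an integer $m\ge2$ with $1-\delta-1/\log m>\beta$. Let $\kappa$ be a large integer. Put $A:=[m]^\kappa$ and $\mathbf 1:=(1,\dots,1)\in A$. Let $H\subset A\times A$ be the set of pairs which differ in at most one component. On the disjoint union $\Sigma:=\{o\}\sqcup A\sqcup H$ define only the products
\[
b*(a,b)=a,\qquad o*(a,b)=(a,b),\qquad\mathbf 1*o=o\qquad((a,b)\in H).
\]
This operation is thin. Indeed, two different factorizations of one letter have the form $b*(a,b)=b'*(a,b')$ with $b\ne b'$, and then the crossed products are undefined. Put
\[
T:=T_0\otimes T_1^{\otimes2}\otimes T(\Sigma,\lceil44/\delta\rceil).
\]
By Lemmas~\ref{lem:cert}, \ref{lem:base} and \ref{lem:stepcert}, the space $T$ is certified. Its matrices have size $D=D_0|\Sigma|$, where $D_0$ depends only on $\delta$, and $m^\kappa\le|\Sigma|\le3\kappa m^{\kappa+1}$. For all large $\kappa$ we therefore have
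\[
(m^{1-\delta}/2)^\kappa\ge D^\beta .
\]
Fix such a $\kappa$. None of these choices depends on $l$.

Given $l$, take $C\subset[m]^l$ as in (\ref{eq:gv}). An element of $C^\kappa$, read site by site, is a word in $A^l$. There are $N:=|C|^\kappa\ge D^{\beta l}$ such words, and their minimum distance is at least $\delta l$. List them in reflected Gray order as $x_1,\dots,x_N$, so that $x_1=(\mathbf 1,\dots,\mathbf 1)$ and consecutive words differ in only one of their $\kappa$ component codewords. Then $h_k:=(x_k,x_{k+1})$, read site by site, belongs to $H^l$. With $\mathbf o:=(o,\dots,o)$, let
\[
X:=\{\mathbf o,x_1,\dots,x_N,h_1,\dots,h_{N-1}\}\subset\Sigma^l .
\]
This set has minimum distance at least $\delta l$. It is closed, since its only defined products are
\[
x_{k+1}*h_k=x_k,\qquad\mathbf o*h_k=h_k,\qquad x_1*\mathbf o=\mathbf o .
\]

As $\delta\lceil44/\delta\rceil-4\ge40$, Lemmas~\ref{lem:iterate} and \ref{lem:step} show that $T^{\otimes l}$ realizes $\cq(X,t)$ for some $t\ge1$. Here $l-1$ factors $T_0$ are left unused. Let $\xi$ be the copying map and put $\theta:=2^t$. The forms (\ref{eq:system}) are
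\begin{align*}
q_{\mathbf o}&=F_{\mathbf o}^2-\theta F_{x_1}F_{\mathbf o},&
q_{h_k}&=F_{h_k}^2-\theta F_{\mathbf o}F_{h_k},\\
q_{x_k}&=F_{x_k}^2-\theta F_{x_{k+1}}F_{h_k},&
q_{x_N}&=F_{x_N}^2,
\end{align*}
where $1\le k<N$. Choose
\[
F_{\mathbf o}=1,\qquad F_{h_k}=\theta,\qquad F_{x_1}=\theta^{-1},\qquad F_{x_{k+1}}=\theta^{-2}F_{x_k}^2 .
\]
All forms except $q_{x_N}$ vanish at $F$. By induction $0<F_{x_k}\le2^{-2^{k-1}}$, so $q_{x_N}(F)\le2^{-2^N}$.

For $E\in T^{\otimes l}$, write the form pulled back by $\xi$ as $\sum_xc_xq_x$. Evaluation at the basis vector $\ket{x_N}$ gives $|c_{x_N}|\le\|\xi\ket{x_N}\|^2\|E\|\le D^l\|E\|$. Hence
\[
|(\xi F)^TE(\xi F)|\le D^l2^{-2^N}\|E\| .
\]
Since $\|\xi F\|\ge F_{\mathbf o}=1$, the vector $f:=\xi F/\|\xi F\|$ has the required property.\qed
\end{proof}

\section{Channels and Codes}

We now prove Theorems~\ref{thm:main} and \ref{thm:avqc}. The channel is a tensor product of two parts. The first uses Proposition~\ref{prop:space} to send one qubit almost perfectly. The second turns that qubit into a positive rate without adding any error.

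\subsection{Construction of the channel}

The following is a rational version of \cite[Lemma 2]{duan}.

\begin{lemma}\label{lem:channel}
Let $S$ be a matrix space which is spanned by integer matrices, contains $\eins$ and is closed under adjoints. Then $S=S(\cn)$ for a rational channel $\cn$ whose Kraus operators have mutually orthogonal ranges.
\end{lemma}

\begin{proof}
Choose Hermitian matrices $G_1,\dots,G_n$ over $\mathbb Q+i\mathbb Q$, of norm less than one, which span $S$. The $2n$ matrices $(\eins\pm G_a)/(2n)$ are positive definite, span $S$ and sum to $\eins$. Call them $P_j$. By the $LDL^*$ factorization and the four-square theorem, $P_j=B_j^*B_j$ for rectangular matrices $B_j$ of a common size over $\mathbb Q+i\mathbb Q$. Put $K_j:=\ket j\otimes B_j$. Then $K_i^*K_j=\delta_{ij}P_j$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
Choose $\rho'\in(\rho,1)$ and $\beta\in(0,1)$ with $\beta(1-\rho')>\gamma$. Take $T\subset M_D$ from Proposition~\ref{prop:space}, and put
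\[
R:=\Big\lceil\frac{\rho'}{1-\rho'}\log D\Big\rceil,\qquad b:=2^{R+1},\qquad d:=4bD .
\]
We take $D$ so large that $R\ge\rho\log d$ and $D^\beta>d^\gamma$. Define
\begin{align*}
S_1&:=\left\{\begin{pmatrix}X&Y\\Z&X\end{pmatrix}:X\in M_D,\ Y\in T,\ Z^T\in T\right\},\\
S_2&:=\left\{\begin{pmatrix}X&Y\\Z&X'\end{pmatrix}:X,X',Y,Z\in M_b,\ X+X'\in\cc\eins\right\}.
\end{align*}
Noncommutative graphs with equal diagonal blocks were used by Shirokov and Shulman \cite{ss}; see also \cite{shirokov}. The space $S_2$ is our variant of Duan's construction. Both spaces satisfy the hypotheses of Lemma~\ref{lem:channel}. Let $\cn_1,\cn_2$ be the resulting channels. Then $\cn:=\cn_1\otimes\cn_2$ is rational and has input dimension $d$.

\emph{There are no orthogonal outputs.} Let $E$ run through a certificate in $T$, and let $h$ be an integer larger than all its weights. The matrices
\[
\kb01\otimes E,\qquad\kb10\otimes E^T,\qquad2^h\,\eins\otimes\kb a{a'}\quad(a,a'\in[D])
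\]
form a certificate in $S_1$. For the first two kinds, (\ref{eq:cross}) is inherited from $T$. For the third, both crossing positions lie in off-diagonal blocks and have weight less than $h$. For the same reason, the matrix units of the off-diagonal blocks, together with the matrices $2(\kb00-\kb11)\otimes\kb a{a'}$, form a certificate in $S_2$. By Lemma~\ref{lem:cert}, the space $S(\cn^{\otimes l})$ is transitive for every $l$. The first assertion follows from (\ref{eq:overlap}).

\emph{One qubit through $\cn_1^{\otimes l}$.} Let $f$ be the vector from Proposition~\ref{prop:space}. Up to the order of tensor factors, define an isometry by
\[
U\ket0:=\ket0^{\otimes l}\otimes f,\qquad U\ket1:=\ket1^{\otimes l}\otimes f .
\]
Let $\cn_1$ have $J$ Kraus operators, and let $K_j$ run through their $J^l$ tensor products. Each $K_j^*K_j$ is a tensor product of elements of $S_1$ of norm at most one. Hence
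\[
U^*K_j^*K_jU=\begin{pmatrix}p_j&z_j\\\bar z_j&p_j\end{pmatrix},\qquad z_j=f^TY_jf,
\]
where $Y_j\in T^{\otimes l}$, $\|Y_j\|\le1$ and $\sum_jp_j=1$.

Write the polar decompositions as $K_jU=W_jA_j$. The partial isometries $W_j$ have orthogonal ranges, so the $W_j^*$ can be completed to the Kraus operators of a decoder. The resulting qubit channel $\Lambda$ has the Kraus operators $A_j\ge\sqrt{p_j-|z_j|}\,\eins$. For every unit vector $\psi$ of the qubit and an arbitrary reference system, we obtain
\begin{equation}\label{eq:seed}
\langle\psi,(\Lambda\otimes\id)(\kb\psi\psi)\psi\rangle=\sum_j\langle\psi,(A_j\otimes\eins)\psi\rangle^2\ge1-\sum_j|z_j|\ge1-\eta_l,
\end{equation}
where $\eta_l:=(JD)^l\exp(-\exp(D^{\beta l}))$.

\emph{From one qubit to rate $R$.} Let $\id_2$ be the noiseless qubit channel. Encode $\cc^b$ into the input of $\id_2\otimes\cn_2$ by
\[
Wx:=2^{-1/2}(\ket0\otimes\ket0+\ket1\otimes\ket1)\otimes x .
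\]
For $G\in S_2$ with diagonal blocks $X,X'$, we have $W^*(\eins\otimes G)W=\frac12(X+X')\in\cc\eins$. By the Knill--Laflamme theorem, one noiseless qubit and one use of $\cn_2$ thus provide $R+1$ noiseless qubits. One of these can serve the next use of $\cn_2$. By induction, $\id_2\otimes\cn_2^{\otimes l}$ transmits $Rl+1$ qubits perfectly, with an isometric encoding $W^{(l)}$ and a decoder $\mathcal R^{(l)}$.

Now replace $\id_2$ by $\Lambda$. For a unit input vector $x$, apply (\ref{eq:seed}) to $\psi=W^{(l)}x$. The channel $\mathcal R^{(l)}\circ(\id_2\otimes\cn_2^{\otimes l})$ maps $\kb\psi\psi$ to $\kb xx$ and does not decrease the fidelity. We obtain an $(l,2^{Rl+1})$ subspace code for $\cn$ with error at most $\eta_l$. Its size is at least $d^{\rho l}$. Since $D^\beta>d^\gamma$, we have $\eta_l\le\exp(-\exp(d^{\gamma l}))$ for all large $l$.\qed
\end{proof}

\subsection{Relation to arbitrarily varying channels}

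\begin{proof}[of Theorem~\ref{thm:avqc}]
Let $\fri$ be a decomposition of $\cn$, and let $\lambda_{\min}>0$ be its least weight. The channel $\cn^{\otimes l}$ is a mixture of the $\cn_{s^l}$ with weights at least $\lambda_{\min}^l$. The errors $e(\cn)$ and $e(\fri)$ of any fixed code therefore satisfy
\begin{equation}\label{eq:mix}
\lambda_{\min}^l\,e(\fri)\le e(\cn)\le e(\fri).
\end{equation}
In particular, $\cn$ and $\fri$ have the same zero-error codes. Hence $Q_\eps(\fri)\ge Q_0(\cn)$ and $C_\eps(\fri)\ge C_0(\cn)$ for every $\eps$.

1. Let $l$ be large, and take an $(l,k)$ code of either kind with error at most $\exp(-\exp(8d^{2l}))$ on $\fri$. Restrict it to size $k':=\min\{k,d^l+1\}$. Since $7k'd^l\le8d^{2l}$, Theorem~\ref{thm:gap} and (\ref{eq:mix}) give a zero-error code of the same kind and of size $k'$ for $\cn$. Such a code has $k'$ mutually orthogonal input states, so $k'\le d^l$ and hence $k'=k$. This proves both equalities.

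2. If the capacity of $\fri$ is positive, then for large $l$ there is a code of size two with error at most $\exp(-\exp(14d^l))$. By Theorem~\ref{thm:gap}, there is a zero-error code of size two for $\cn$. Its tensor powers have positive rate.

3. Apply Theorem~\ref{thm:main} with some $\gamma'\in(\gamma,1)$ and $0<\rho<1-\gamma'$. By (\ref{eq:mix}), its codes have error at most $\lambda_{\min}^{-l}\exp(-\exp(d^{\gamma'l}))$ on any given decomposition $\fri$. For large $l$ this is at most $\eps_l$. Hence $C_\eps(\fri)\ge Q_\eps(\fri)\ge\rho\log d>0$.\qed
\end{proof}

\end{document}
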